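# The Computational Cost of Learning from Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from streams, the data about a language are spread over $n$ learners who may pool them only finitely often, and $m$ of the learners must identify the language in the limit. Jain, Stephan and Ye separated many of the resulting criteria and showed that all separations vanish for noneffective learners. We ask how much computational power makes a given separation vanish. Splitting a text into streams costs nothing relative to an oracle $A$ exactly when $A$ has PA degree. A success ratio in $(\frac12,\frac23]$ can be replaced by a single learner with oracle $A$ exactly when $A'$ has PA degree over the halting problem. For a ratio of at most $\frac12$, this is possible exactly when $A$ is high. We solve the inclusion problem for every oracle when the simulating team has success ratio above $\frac23$, and for all parameters when the oracle is high or satisfies the first two conditions. We also characterize the oracles for which arbitrary classes obey the inclusion law known for indexed families.

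## 1 Introduction

Consider several observers, each of whom receives part of the data about some phenomenon, and who can compare notes only finitely often. Jain, Stephan and Ye [8] modeled this situation within Gold's framework of identification in the limit [6]. A class is $[m,n]\mathbf{StreamEx}$-learnable if at least $m$ of $n$ such observers converge to a correct grammar, however the data are distributed among them.

For indexed families, they showed that $[m,n]$-learnability implies $[m',n']$-learnability iff $\lfloor n/m\rfloor\le\lfloor n'/m'\rfloor$. This is the law which Pitt and Smith [14] found for teams learning functions. For arbitrary classes of r.e. languages the law fails, since both the number of streams and the number of successful learners matter. Yet for noneffective learners all the criteria coincide [8, Theorem 12]. So every separation can be overcome by computational power alone, and one may ask how much is needed:

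*For which oracles $A$ is $[m,n]\mathbf{StreamEx}\subseteq[m',n']\mathbf{StreamEx}[A]$?*

Three classes of oracles appear in the answer: the PA oracles, the high oracles, and the p-cohesive oracles of Jockusch and Stephan [11], whose jumps are PA over the halting problem $K$. For $m'/n'>\frac23$, the inclusion holds for exactly the following oracles (Theorem 17).

| | $n'\le\min(n,2m-1)$ | $n'>\min(n,2m-1)$ |
|---|---|---|
| $m/n>\frac23$ | all | PA |
| $\frac12<m/n\le\frac23$ | p-cohesive | PA and p-cohesive |
| $m/n\le\frac12$ | high | PA and high |

These six classes are different, and each contains oracles which do not compute $K$.

The closest related work is by Kummer [12], who measured noninclusions between teams of finite function learners by the oracles that overcome them; see also Kummer and Stephan [13]. In that setting $K$ yields the Pitt–Smith law, no oracle gives more, and one particular noninclusion is overcome exactly by the PA oracles. Ambainis [2, Section 7] reports a classification of the possible oracle classes there. High oracles are familiar as those which permit learning all recursive functions [1, 5]. We know of no earlier study of oracles for stream learning, and of no earlier learning problem solved exactly by the p-cohesive oracles.

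Section 2 contains the definitions. In Section 3 we show that the PA oracles are exactly those which remove the cost of dispersing the data (Theorem 9). In Section 4 we treat the success ratio. The main steps are that a p-cohesive oracle can select $\lfloor n/m\rfloor$ learners which suffice for the whole team (Lemma 13), and that nothing weaker will do (Theorem 12). This threshold is particular to streams (Remark 15). In Section 5 we derive the classifications. For example, the law for indexed families describes all the inclusions above iff $A$ is PA, p-cohesive and not high (Corollary 18).

## 2 Preliminaries and Model for Stream Learning with Oracles

Background on recursion theory can be found in [4, Chapter 2]. The $e$-th r.e. set is $W_e$, and $e$ is a *grammar* for it. The part enumerated within $t$ steps is $W_{e,t}$. A *text* is an infinite sequence over $\mathbb N\cup\{\#\}$, where $\#$ is a pause. We write $T[t]$ for the first $t$ entries of $T$ and $\mathrm{ctnt}(T)$ for the set of numbers in $T$. A sequence is *over* $Y$ if its content is a subset of $Y$. A *streamed text* for $L$ is a tuple $T=(T_1,\dots,T_n)$ of texts whose contents have union $L$. Its *segments* are the tuples $T[t]=(T_1[t],\dots,T_n[t])$. Throughout, $1\le m\le n$ and $1\le m'\le n'$.

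**Definition 1 (Jain, Stephan and Ye [8], relativized).** A team consists of total $A$-recursive learners $M_1,\dots,M_n$. At time $t$, learner $M_i$ reads $T_i[t]$ and the *public* segment $T[sync_t]$, outputs a grammar, and may request synchronization. Here $sync_0=0$. If some learner makes a request at time $t$ then $sync_{t+1}=t$, and otherwise $sync_{t+1}=sync_t$.

The team *$[m,n]$-learns* $\mathcal L$ if, on every streamed text for every $L\in\mathcal L$, there are only finitely many requests and at least $m$ learners converge to a grammar for $L$. The collection of classes learnt by such teams is $[m,n]\mathbf{StreamEx}[A]$. We omit $A$ when $A=\emptyset$, and write $\mathbf{Ex}[A]$ for $[1,1]\mathbf{StreamEx}[A]$.

Grammars never have access to the oracle. The output "?" of [8] is not needed, as it can be replaced by any fixed grammar.

**Definition 2.** Write $Y\gg X$ if every $\{0,1\}$-valued partial $X$-recursive function has a total $Y$-recursive extension. An oracle $A$ is *PA* if $A\gg\emptyset$, *p-cohesive* if $A'\gg K$, and *high* if $A'\ge_T K'$.

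Every high oracle is p-cohesive, and $X\gg X$ never holds. Jockusch and Stephan [11] showed that $A'\gg K$ iff $A$ computes a set which is cohesive for the primitive recursive sets. This explains the name, but we use only the condition on the jump. We need the following known facts.

**Fact 3.**

**(a)** *Suppose $Y\gg X$ and $R$ is an $X$-r.e. relation. Given $c$ and a nonempty finite set $F$, the oracle $Y$ can compute an $x\in F$ such that $R(c,x)$ fails, provided that it fails for some member of $F$. The computation returns a member of $F$ in any case.*

**(b)** (Jockusch [9]) *If $q\ge2$ and $A$ computes a total function $g:\mathbb N\to\{0,\dots,q-1\}$ with $g(x)\ne\varphi_x(x)$ whenever $\varphi_x(x)$ is defined, then $A$ is PA.*

**(c)** (Limit lemma) *Every partial $A'$-recursive function has an $A$-recursive approximation which converges to it on its domain. The limit of an $A$-recursive approximation, where it exists, is a partial $A'$-recursive function.*

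For (a), split $F$ into two parts, ask which part is first to be entirely enumerated by $R$, and continue with the other part.

The next definition restates the locking sequences of [3, 8] in terms of single streams.

**Definition 4.** Fix a team $M_1,\dots,M_n$ and a number $m$. For a segment $\sigma=(\sigma_1,\dots,\sigma_n)$, let $\hat\sigma$ be the public segment at time $|\sigma|$ in the run on $\sigma$. For a finite sequence $\alpha$, let $M_i^\sigma(\alpha)$ be the grammar which $M_i$ outputs on input $(\sigma_i\alpha,\hat\sigma)$.

A *candidate* is a pair $c=(\sigma,S)$, where $S\subseteq\{1,\dots,n\}$ has $m$ elements. For $i\in S$ put $e_i(c)=M_i^\sigma(\epsilon)$, where $\epsilon$ is the empty sequence.

- The sequence $\alpha$ is an *alarm* for $c$ if some $M_i$ makes a request on input $(\sigma_i\alpha,\hat\sigma)$, or if $M_i^\sigma(\alpha)\ne e_i(c)$ for some $i\in S$.
- A set $Y$ is *quiet* for $c$ if no sequence over $Y$ is an alarm.
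- The candidate $c$ is a *lock* on $L$ if $\mathrm{ctnt}(\sigma)\subseteq L$ and $L$ is quiet. The lock is *correct* if every $e_i(c)$ with $i\in S$ is a grammar for $L$.
- For $1\le i\le n$, the *blind limit* $b_i(c)$ is $\lim_t M_i^\sigma(\#^t)$, if this exists.
- The candidate $c$ *names* $L$ if $b_i(c)$ is a grammar for $L$ for at least $m$ indices $i$.

If the team is $X$-recursive, then being an alarm is $X$-decidable and each $b_i$ is partial $X'$-recursive. A candidate names at most $\lfloor n/m\rfloor$ languages. Induction on $t$ gives the following observation.

$(*)$ *If each of the texts $U_1,\dots,U_n$ has quiet content, then on $(\sigma_1U_1,\dots,\sigma_nU_n)$ there is no request from time $|\sigma|$ on, and $M_i$ outputs $M_i^\sigma(U_i[t])$ at time $|\sigma|+t$.*

The union of the contents need not be quiet here.

**Fact 5 (Based on [3] and [8, Fact 5]).** *If a team $[m,n]$-learns $L$, then it has a correct lock on $L$.*

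**Proof.** All segments in this proof are over $L$. Some segment has no extension at whose end a request is made. Otherwise, alternating such extensions with the elements of $L$ would give a streamed text for $L$ with infinitely many requests.

Among the extensions of this segment, choose $\sigma$ so that the set $S'$ of learners whose output is constant on all extensions of $\sigma$ is as large as possible. Every learner outside $S'$ can then be made to change its mind above every extension of $\sigma$. Hence some streamed text for $L$ extending $\sigma$ makes all these learners diverge. So $m$ members of $S'$ are correct, and we take them as $S$. □

**Proposition 6.** *If a team $[m,n]$-learns $L$, then every lock on $L$ names $L$.*

**Proof.** Let $c=(\sigma,S)$ be the lock. After $\sigma$, give a text for $L$ to one member of $S$ and pauses to all other learners. By $(*)$, each $M_i$ then outputs the sequence $M_i^\sigma(\#^t)$. This includes the chosen member of $S$, whose output is constant over $L$. At least $m$ learners succeed on this streamed text. □

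## 3 A Characterization of the PA Oracles

All our simulations begin by finding a suitable candidate of the simulated team. We say that the simulating learners *agree on* $c$ if they compute a common sequence of candidates converging to $c$, and make only finitely many requests for this purpose.

**Lemma 7.** *Suppose $X\le_T A$ and an $X$-recursive team $[m,n]$-learns $\mathcal L$.*

**(a)** *If $A$ is PA or $n'\le\min(n,2m-1)$, then $n'$ learners with oracle $A$ can agree, on every streamed text for an $L\in\mathcal L$, on a candidate which names $L$.*

**(b)** *If $n'\le n$, then $n'$ learners with oracle $A$ can agree, on every streamed text $(T_1,\dots,T_{n'})$ for an $L\in\mathcal L$, on a candidate $(\sigma,S)$ such that $\mathrm{ctnt}(\sigma)\subseteq L$ and every $\mathrm{ctnt}(T_j)$ is quiet.*

*Both statements remain true if the learners also make requests for other purposes.*

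**Proof.** We search as in the proof of [8, Theorem 8]. Fix a recursive list in which every candidate occurs infinitely often, and start at its first entry. Learner $j$ *objects* at time $t$ to the current candidate $(\sigma,S)$ if $\mathrm{ctnt}(\sigma)\not\subseteq\mathrm{ctnt}(T[sync_t])$, or if the candidate fails a test on $T_j[t]$ specified below. An objecting learner requests synchronization, and the team moves to the next entry. Every learner can recover all earlier objections from the public segment, so all learners know the current candidate.

A correct lock on $L$ will never fail the test. If there were infinitely many objections, then $sync_t$ would tend to infinity. By Fact 5, a correct lock would then become current after its content had become public, and nobody would object again. So there are only finitely many objections. The final candidate $c=(\sigma,S)$ satisfies $\mathrm{ctnt}(\sigma)\subseteq L$ and passes the test at all large times. Other requests do not affect this argument.

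*The test when $A$ is PA.* Let $e=e_{\min S}(c)$. For each alarm $\alpha$ with nonempty content, use Fact 3(a) to select an $x_\alpha\in\mathrm{ctnt}(\alpha)$, outside $W_e$ if possible. The candidate fails on $T_j[t]$ if, among the first $t$ finite sequences in a fixed enumeration, there is an alarm $\alpha$ with empty content or with $x_\alpha\in\mathrm{ctnt}(T_j[t])$.

For a correct lock, every alarm contains an element outside $L=W_e$. So $x_\alpha\notin L$, and the test never fails. For the final candidate, every alarm $\alpha$ contains the element $x_\alpha$, which appears in no stream. Hence this candidate is a lock on $L$, and it names $L$ by Proposition 6.

*The test when $n'\le n$.* The candidate fails on $T_j[t]$ if one of the first $t$ sequences is an alarm over $\mathrm{ctnt}(T_j[t])$, or over $W_{e_i(c),t}$ for some $i\in S$. A correct lock never fails. For the final candidate, all sets $\mathrm{ctnt}(T_j)$ and all sets $W_{e_i(c)}$ with $i\in S$ are quiet. This proves (b).

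Now suppose also that $n'\le2m-1$, and assume that $c$ does not name $L$. By Proposition 6, $L$ is not quiet. So no $e_i(c)=b_i(c)$ with $i\in S$ is a grammar for $L$. The indices with correct blind limits therefore lie in some set $Q$ disjoint from $S$ with $|Q|=\min(n-m,m-1)$. Since
$$|S\cup Q|=\min(n,2m-1)\ge n',$$
we can continue $\sigma$ by giving $T_1,\dots,T_{n'}$ to distinct members of $S\cup Q$ and pauses to the other learners. This is a streamed text for $L$. By $(*)$, only members of $Q$ can succeed on it, contradicting $|Q|<m$. □

A first consequence is a relativized form of [8, Theorem 18].

**Corollary 8.** *Suppose $m/n>\frac23$ and $X\le_TA$. If $n'\le n$ or $A$ is PA, then $[m,n]\mathbf{StreamEx}[X]\subseteq[n',n']\mathbf{StreamEx}[A]$.*

**Proof.** As $n<2m$, Lemma 7(a) applies. If $c=(\sigma,S)$ names $L$, then at least $2m-n>m/2$ of the $m$ grammars $e_i(c)$ are correct. All learners conjecture the set of numbers enumerated by more than half of these grammars. □

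The next theorem shows that the PA oracle in Lemma 7 cannot be weakened. It also gives the exact strength of Theorems 14 and 15 of [8].

**Theorem 9.** *The following are equivalent for every oracle $A$.*

**(a)** *$A$ is PA.*

**(b)** *$\mathbf{Ex}[A]=[n,n]\mathbf{StreamEx}[A]$ for all $n$.*

**(c)** *$[n,n]\mathbf{StreamEx}\subseteq[1,n']\mathbf{StreamEx}[A]$ for some $n<n'$.*

**(d)** *$[m,n]\mathbf{StreamEx}\subseteq[m+1,n']\mathbf{StreamEx}[A]$ for some $m\le n$ and $n'\ge2m$.*

**Proof.** Corollary 8 with $X=A$ gives (a)⇒(b). Taking $m=n=1$ and $n'=2$ shows that (b) implies (c) and (d). Assume now that $A$ is not PA. We refute (c) and (d).

Fix $q\ge2$. Let $\psi(x)=\varphi_x(x)$ if this is defined and below $q$, and let $\psi(x)$ be undefined otherwise. Define the *blocks* $I_x$ and the r.e. set $B$ by
$$I_x=\{\langle x,j\rangle:j<q\},\qquad B=\{\langle x,\psi(x)\rangle:x\in\mathrm{dom}(\psi)\}.$$

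*Claim. If $c$ is a lock on $B$ for an $A$-recursive team, then there is an $x\notin\mathrm{dom}(\psi)$ such that*

1. *$B\cup\{\langle x,j\rangle\}$ is quiet for every $j<q$;*
2. *no $b_i(c)$ is a grammar for a set $B\cup D$ with $\emptyset\ne D\subseteq I_x$.*

Each blind limit violates condition 2 for at most one $x\notin\mathrm{dom}(\psi)$. So it suffices to show that infinitely many $x\notin\mathrm{dom}(\psi)$ satisfy condition 1. Suppose that only finitely many do, and put $g(x)=0$ for these. For every other $x$, run two searches in parallel.

- If $\psi(x)$ is found to converge, let $g(x)$ be a different number below $q$.
- If an alarm over some $B\cup\{\langle x,j\rangle\}$ is found, let $g(x)=j$.

One of the searches succeeds. In the second case $\langle x,j\rangle\notin B$, because $B$ is quiet. Thus $g$ is $A$-recursive, bounded by $q$ and never equal to $\psi$. This contradicts Fact 3(b) and proves the claim.

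Given such an $x$, fix a text $U_j$ for $B\cup\{\langle x,j\rangle\}$ for each $j<q$.

*Failure of (c).* Let $n<n'$ and choose $q$ with $\binom q{n+1}>(n+1)q$. Let $\mathcal L$ consist of $B$ and all sets $B\cup D$, where $D\subseteq I_x$, $|D|=n+1$ and $x\notin\mathrm{dom}(\psi)$.

This class is $[n,n]$-learnable by the pigeonhole argument of [8, Theorem 14]. A learner makes a request when its stream contains two elements of a block and the public segment does not. Once two elements of $I_x$ are public, a learner makes a request whenever it holds an element of $I_x$ that is not public. All learners conjecture $B$ in the first phase, and the union of $B$ with the public part of $I_x$ in the second. On $B\cup D$, some stream contains two elements of $D$, so the second phase is reached.

Suppose an $A$-recursive team $[1,n']$-learns $\mathcal L$. Take a lock $c=(\sigma,S)$ on $B$ and an $x$ as in the claim. The limits $\lim_tM_i^\sigma(U_j[t])$ with $i\le n+1$ and $j<q$ describe at most $(n+1)q$ languages. So some $B\cup D\in\mathcal L$ with $D\subseteq I_x$ and $|D|=n+1$ is not among them. After $\sigma$, give the texts $U_j$ with $\langle x,j\rangle\in D$ to the first $n+1$ learners, and pauses to the others. By $(*)$ and the claim, every learner fails on this streamed text for $B\cup D$.

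*Failure of (d).* Let $q=2m$ and $\mathcal L=\{B\}\cup\{B\cup I_x:x\notin\mathrm{dom}(\psi)\}$. This is the class of [8, Theorem 15] with a different $\psi$, and the same algorithm $[m,n]$-learns it.

A learner makes a request when its stream contains two elements of a block and the public segment does not. Once two elements of $I_x$ are public, all learners conjecture $B\cup I_x$. Until then, the first $m$ learners conjecture $B$. Each other learner conjectures $B\cup I_x$ for the least $x$, if any, such that $I_x$ meets its stream and $\psi(x)$ has not yet converged. On $B$, the first $m$ learners succeed. On $B\cup I_x$, either two elements of $I_x$ become public and all learners succeed, or at least $2m$ streams meet $I_x$. In the latter case, at least $m$ of these streams belong to learners beyond the first $m$, and these learners succeed.

Suppose an $A$-recursive team $[m+1,n']$-learns $\mathcal L$, where $n'\ge2m$. Take a correct lock $(\sigma,S)$ on $B$, so $|S|=m+1$, and an $x$ as in the claim. Choose $S'\supseteq S$ with $|S'|=2m$. After $\sigma$, give $U_0,\dots,U_{2m-1}$ to the members of $S'$ and pauses to the others. This is a streamed text for $B\cup I_x$. By $(*)$ and the claim, only the $m-1$ members of $S'-S$ can succeed on it, a contradiction. □

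## 4 High and p-Cohesive Oracles

We now turn to the success ratio. For $z\in\mathbb N$ and $r\in\mathbb N\cup\{\infty\}$, let
$$C_{z,r}=\{\langle z,u\rangle:u\in\mathbb N,\ u\le r\}.$$
On any such language, a team can find $z$ by making one datum public. The first lower bound uses a variant of the class in [8, Corollary 9].

**Theorem 10.** *Suppose $X\le_TA$ and $\lfloor n/m\rfloor>\lfloor n'/m'\rfloor$. If $[m,n]\mathbf{StreamEx}[X]\subseteq[m',n']\mathbf{StreamEx}[A]$, then $X''\le_TA'$. In particular, $A$ is high.*

**Proof.** Let $k=\lfloor n'/m'\rfloor$. Let $\mathcal L$ contain all sets $C_{z,\infty}$ and, whenever $W_z^X$ is finite, the sets $C_{z,|W_z^X|+r}$ for $r<k$.

As $(k+1)m\le n$, an $X$-recursive team can form $k+1$ groups of $m$ learners. One group conjectures $C_{z,\infty}$. For each $r<k$, another group conjectures $C_{z,|W^X_{z,t}|+r}$ at time $t$. This team $[m,n]$-learns $\mathcal L$.

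Now take an $A$-recursive team which $[m',n']$-learns $\mathcal L$. Being a lock on $C_{z,\infty}$ is $A'$-decidable. So $A'$ can find such a lock $(\sigma,S)$ and a number $u(z)$ with $\mathrm{ctnt}(\sigma)\subseteq C_{z,u(z)}$. If $u(z)\le|W_z^X|<\infty$, then this candidate is a lock on $k+1$ members of $\mathcal L$. By Proposition 6 it names all of them, which is impossible. Hence $W_z^X$ is finite iff $|W_z^X|<u(z)$. The oracle $A'$ can decide this, so $X''\le_TA'$. □

**Theorem 11.** *Suppose $A$ is high.*

**(a)** *If $A$ is PA or $n'\le\min(n,2m-1)$, then $[m,n]\mathbf{StreamEx}\subseteq[n',n']\mathbf{StreamEx}[A]$.*

**(b)** *If $m\le n'\le n$, then $[m,n]\mathbf{StreamEx}\subseteq[m,n']\mathbf{StreamEx}[A]$.*

**Proof.** Fix a recursive team which $[m,n]$-learns $\mathcal L$. Since $A'\ge_TK'$, the oracle $A'$ can compute from a candidate $c$ a table containing:

- the blind limits $b_i(c)$ which exist;
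- a finite set $F(c)$ on which any two different languages among the $W_{b_i(c)}$ differ;
- the sets $W_{b_i(c)}\cap F(c)$.

The simulating learners run the search of Lemma 7 and approximate the table of the current candidate. A learner also makes a request whenever it holds an element of the approximation to $F(c)$ that is not yet public. The *common hypothesis* is the first $b_i(c)$, if any, for which the table says that $W_{b_i(c)}$ agrees with the public data on $F(c)$.

On a streamed text for $L\in\mathcal L$, the candidate and the table converge. Hence there are finitely many requests, and all of $L\cap F(c)$ becomes public. So the common hypothesis converges to a grammar for $L$ whenever some blind limit of the final candidate is one.

For (a), use Lemma 7(a) and let all learners output the common hypothesis.

For (b), use Lemma 7(b). From $c=(\sigma,S)$ compute an injection $\pi:\{1,\dots,n'\}\to\{1,\dots,n\}$ which maps $\{1,\dots,m\}$ onto $S$. The first $m$ learners output the common hypothesis. Learner $j>m$ outputs $M^\sigma_{\pi(j)}(T_j[t])$ at time $t$.

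If some blind limit of the final candidate is correct, then the first $m$ learners succeed. Otherwise, continue $\sigma$ by giving $T_j$ to $M_{\pi(j)}$ for each $j$, and pauses to the remaining learners. By $(*)$, the members of $S$ and the learners outside the range of $\pi$ fail on this streamed text for $L$. So at least $m$ of the $M_{\pi(j)}$ with $j>m$ succeed, and so do their simulators. □

Theorem 10 says nothing about ratios between $\frac12$ and $\frac23$. For these, the separation in [8, Theorem 20] uses two grammars and a third one, given in the limit, which decides between them. That construction inspects the conjectures of the opposing learner, which an r.e. set cannot do when the learner has an oracle. We keep the three grammars, but make the decision depend on an arbitrary partial limit-computable function.

**Theorem 12.** *Suppose $X\le_TA$ and $m/n\le\frac23$. If $[m,n]\mathbf{StreamEx}[X]\subseteq\mathbf{Ex}[A]$, then $A$ is high or $A'\gg X'$. In particular, $A$ is p-cohesive.*

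**Proof.** Suppose $A$ is not high. Let $\theta$ be a $\{0,1\}$-valued partial $X'$-recursive function, with a $\{0,1\}$-valued $X$-recursive approximation $\theta_t$. For $z=\langle x,y\rangle$ and $v\in\{0,1\}$, let
$$V_z^v=C_{z,|W_y|+v}.$$
These sets are uniformly r.e., and $V^0_z=V^1_z=C_{z,\infty}$ if $W_y$ is infinite. For each $z=\langle x,y\rangle$, let $\mathcal L$ contain

- $C_{z,\infty}$, if $W_y$ is infinite;
- $V_z^{\theta(x)}$, if $W_y$ is finite and $\theta(x)$ is defined.

Since $\lceil 3m/2\rceil\le n$, we can form three groups of $\lceil m/2\rceil$, $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ learners. At time $t$ they conjecture $V_z^0$, $V_z^1$ and $V_z^{\theta_t(x)}$, respectively. On each language in $\mathcal L$ at least two groups succeed, and any two groups contain at least $m$ learners. So $\mathcal L\in[m,n]\mathbf{StreamEx}[X]$, and therefore some single $A$-recursive learner $M$ learns $\mathcal L$.

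Given $z=\langle x,y\rangle$, use $A'$ to search in parallel for a lock of $M$ on $C_{z,\infty}$ and for a $t$ with $W_{y,t}=W_y$. Stop when either is found. By Fact 5, this search always ends. Call $y$ *late for $x$* if

- the search ends with a lock $c_z=(\sigma,\{1\})$ such that $\mathrm{ctnt}(\sigma)\subseteq V_z^0$, and
- $W_y$ is finite.

The first condition is $A'$-decidable, and it holds whenever $W_y$ is infinite. If some $x$ had no late $y$, then for this $x$ the first condition would be equivalent to $W_y$ being infinite. This would make $A$ high. So every $x$ has a late $y$.

Lateness is $A'$-r.e. Given $x$, the oracle $A'$ can therefore find a late $y$, the lock $c_z$ and the number $|W_y|$. Define
$$f(x)=\begin{cases}1&\text{if }\langle z,|W_y|+1\rangle\in W_{e_1(c_z)},\\0&\text{otherwise.}\end{cases}$$
Then $f$ is total and $A'$-recursive. The candidate $c_z$ is a lock on both $V_z^0$ and $V_z^1$. If $\theta(x)$ is defined, then $V_z^{\theta(x)}\in\mathcal L$. By Proposition 6, $e_1(c_z)=b_1(c_z)$ is a grammar for this set, so $f(x)=\theta(x)$. Thus $f$ extends $\theta$, and $A'\gg X'$. □

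For the converse, a difficulty is that the jump of a p-cohesive oracle need not decide which blind limits exist, or which of them describe the same language. It can nevertheless choose a few learners who represent all the named languages.

**Lemma 13.** *Suppose $A$ is p-cohesive. Fix a recursive team of $n$ learners and let $k=\lfloor n/m\rfloor$. From each candidate $c$, the oracle $A'$ can compute a $k$-element set $P(c)\subseteq\{1,\dots,n\}$ such that every language named by $c$ has a grammar $b_i(c)$ with $i\in P(c)$.*

**Proof.** Let $D_s$ be the set of $i$ such that the computation of $b_i(c)$ with oracle $K$ halts within $s$ steps. For $i,j\in D_s$, write $i\sim_sj$ if $W_{b_i(c)}$ and $W_{b_j(c)}$ agree below $s$. These equivalence relations are $K$-recursive, uniformly in $c$ and $s$. The sets $D_s$ increase, and
$$t\le s,\quad i,j\in D_t,\quad i\sim_sj\qquad\text{imply}\qquad i\sim_tj.\tag{1}$$
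From some stage $s^*$ on, $D_s$ and $\sim_s$ are constant, and $\sim_s$ is equality of the languages.

Call a set *large* if it has at least $m$ elements and is a $\sim_s$-class for some $s$. For each language named by $c$, the indices whose blind limits describe it form a large set. So it suffices to find a $k$-element set meeting all large sets.

We first show that one exists, adapting the usual greedy argument for piercing intervals. Start with $P=\emptyset$. While some large set is disjoint from $P$, choose such a set $Y$ which is a $\sim_s$-class with $s\le s^*$ as large as possible. Add to $P$ a member $p$ of $Y$ which entered the sets $D_t$ earliest.

Let $Z$ be a set chosen after $Y$. Then $p\notin Z$, and $Z$ is a $\sim_t$-class for some $t\le s$. Suppose $i\in Y\cap Z$. Then $i\in D_t$, so $p\in D_t$ by the choice of $p$. As $p\sim_si$, condition (1) gives $p\sim_ti$. Hence $p\in Z$, a contradiction.

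The chosen sets are therefore pairwise disjoint. Each has at least $m$ elements, so the procedure ends with $|P|\le k$. Pad $P$ to size $k$.

Finally, the relation "$P$ is disjoint from some large set for $c$" is $K$-r.e., and there are only finitely many $k$-element sets $P$. Since $A'\gg K$, Fact 3(a) lets $A'$ select one for which the relation fails. □

**Theorem 14.** *Suppose $A$ is p-cohesive and $\lfloor n/m\rfloor\le\lfloor n'/m'\rfloor$. If $A$ is PA or $n'\le\min(n,2m-1)$, then $[m,n]\mathbf{StreamEx}\subseteq[m',n']\mathbf{StreamEx}[A]$.*

**Proof.** By Lemma 7(a), the learners agree on a candidate $c$ naming the target. Let $k=\lfloor n/m\rfloor$. As $km'\le n'$, they can form $k$ groups of size $m'$. Let $p_r(c)$ be the $r$-th element of $P(c)$. The map $c\mapsto b_{p_r(c)}(c)$ is partial $A'$-recursive, and group $r$ outputs its $A$-recursive approximation at the current candidate. By Lemma 13, some group converges to a correct grammar. □

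**Remark 15.** The p-cohesive threshold depends on the data being streamed. Suppose instead that all three learners of a $[2,3]$-team read the whole text, as in ordinary team learning [7]. Such a team learns the class of all sets $C_{y,|W_y|}$ and $C_{y,|W_y|+1}$: two learners conjecture these sets, and the third conjectures the data seen so far.

If this class is in $\mathbf{Ex}[A]$, run the search from the proof of Theorem 12 with $z=y$. No $y$ can be late, because a lock of a single learner names only one language. Hence $A$ is high. So an oracle which is p-cohesive but not high satisfies $[2,3]\mathbf{StreamEx}\subseteq\mathbf{Ex}[A]$ and $[2,3]\mathbf{TeamEx}\not\subseteq\mathbf{Ex}[A]$.

## 5 Relationship between the Relativized Criteria

We combine the preceding results using two conditions on the parameters, one about dispersion and one about the ratio:

**(D)** $n'\le n$, and in addition $n'<2m$ or $m'\le m$;

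**(R)** $\lfloor n/m\rfloor\le\lfloor n'/m'\rfloor$.

**Theorem 16.** *If $[m,n]\mathbf{StreamEx}\subseteq[m',n']\mathbf{StreamEx}[A]$, then both of the following hold:*

- *(D) holds or $A$ is PA;*
- *(R) holds or $A$ is high.*

*The converse is true for all parameters if $A$ is high, or if $A$ is PA and p-cohesive. For $n'<2m$, it is true for every p-cohesive $A$.*

**Proof.** Suppose the inclusion holds. If $n'>n$, then Theorem 9(c) holds. If $n'\ge2m$ and $m'>m$, then Theorem 9(d) holds. So $A$ is PA whenever (D) fails. If (R) fails, then $A$ is high by Theorem 10.

Conversely, assume the two conditions. Suppose first that $A$ is high. If $A$ is PA or $n'\le\min(n,2m-1)$, apply Theorem 11(a). Otherwise (D) gives $2m\le n'\le n$ and $m'\le m$, so Theorem 11(b) applies.

In the remaining cases $A$ is p-cohesive and not high, so (R) holds. Moreover, either $A$ is PA, or $n'<2m$ and (D) gives $n'\le n$. Apply Theorem 14. □

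When the simulating team has success ratio above $\frac23$, no assumption on the oracle is needed.

**Theorem 17.** *Suppose $m'/n'>\frac23$. For every oracle $A$, the inclusion $[m,n]\mathbf{StreamEx}\subseteq[m',n']\mathbf{StreamEx}[A]$ holds iff both of the following hold:*

**(a)** *$n'\le\min(n,2m-1)$ or $A$ is PA;*

**(b)** *$m/n>\frac23$, or $m/n>\frac12$ and $A$ is p-cohesive, or $A$ is high.*

**Proof.** (⇒): If $m'\le m$, then $n'<3m/2<2m$. So here (D) is equivalent to $n'\le\min(n,2m-1)$, and Theorem 16 gives (a). By Corollary 8, $[m',n']\mathbf{StreamEx}[A]\subseteq\mathbf{Ex}[A]$. Hence $A$ is p-cohesive if $m/n\le\frac23$, by Theorem 12, and high if $m/n\le\frac12$, by Theorem 10.

(⇐): Given (a), the three alternatives in (b) are covered by Corollary 8, Theorem 14 and Theorem 11(a), respectively. □

In particular, each of the three properties is characterized by a single inclusion:
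$$\begin{aligned}
\mathbf{Ex}\subseteq[2,2]\mathbf{StreamEx}[A]&\iff A\text{ is PA},\\
[2,3]\mathbf{StreamEx}\subseteq\mathbf{Ex}[A]&\iff A\text{ is p-cohesive},\\
[1,2]\mathbf{StreamEx}\subseteq\mathbf{Ex}[A]&\iff A\text{ is high}.
\end{aligned}$$
These equivalences and Theorem 16 yield the following.

**Corollary 18.**

**(a)** *The inclusion $[m,n]\mathbf{StreamEx}\subseteq[m',n']\mathbf{StreamEx}[A]$ holds for all parameters iff $A$ is PA and high.*

**(b)** *It holds for exactly the parameters satisfying (R) iff $A$ is PA, p-cohesive and not high.*

One can also give the oracle to both teams. The hierarchy then never collapses, and the law for indexed families holds for a different class of oracles.

**Theorem 19.** *For every $A$, the inclusion $[m,n]\mathbf{StreamEx}[A]\subseteq[m',n']\mathbf{StreamEx}[A]$ implies (R). It is equivalent to (R) for all parameters iff $A$ is PA and high.*

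**Proof.** The first statement is Theorem 10 with $X=A$, since $A''\not\le_TA'$.

Suppose that (R) always implies the inclusion. Then $\mathbf{Ex}\subseteq[2,2]\mathbf{StreamEx}[A]$, so $A$ is PA. Also $[2,3]\mathbf{StreamEx}[A]\subseteq\mathbf{Ex}[A]$. Since $A'\gg A'$ is impossible, Theorem 12 with $X=A$ shows that $A$ is high.

Conversely, let $A$ be PA and high, and assume (R). Given an $A$-recursive $[m,n]$-team, the $n'$ learners agree on a candidate $c$ naming the target, by Lemma 7(a). The blind limits are partial $A'$-recursive, and $A'$ decides whether two grammars describe the same language. So $A'$ can enumerate a list with exactly one grammar for each language named by $c$. The list has at most $k=\lfloor n/m\rfloor$ entries, and its $r$-th entry is a partial $A'$-recursive function of $c$. Form $k$ groups of $m'$ learners, and let group $r$ approximate this entry. One of the groups succeeds. □

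**Remark 20.** All combinations of the three properties occur, subject only to high oracles being p-cohesive. By the relativized Friedberg jump inversion theorem, for every $Z$ and $Y\ge_TZ'$ there is a $G$, 1-generic relative to $Z$, such that $A=Z\oplus G$ satisfies $A'\equiv_TA\oplus Z'\equiv_TY$ (see [4]).

For $Z=\emptyset$, this $A$ is not PA, as no 1-generic set is. For a low PA set $Z$, which exists by the low basis theorem [10], it is PA. In either case we may take $Y=K$, or $Y\gg K$ with $Y'\equiv_TK'$, or $Y=K'$. Then $A$ is, respectively, not p-cohesive, p-cohesive but not high, or high. None of these six oracles computes $K$, since $A'\equiv_TA\oplus K$. In particular, an oracle can overcome all separations between the unrelativized stream criteria without solving the halting problem.

## 6 Conclusion

We measured the separations in learning from streams by the oracles that overcome them. Dispersing the data costs a PA oracle. Replacing a success ratio in $(\frac12,\frac23]$ by a single learner costs a p-cohesive oracle, and lowering $\lfloor n/m\rfloor$ costs a high oracle. For simulating teams with success ratio above $\frac23$, these three properties determine everything an oracle can do for the inclusion problem. For high oracles and for p-cohesive PA oracles, we determined the inclusions for all parameters.

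Our results do not settle every case in which (R) holds and $m'/n'\le\frac23$. For oracles which are not p-cohesive, this range includes the unrelativized inclusion problem of [8], which we have not addressed. For p-cohesive oracles, the only remaining case is that $A$ is neither PA nor high, $2m\le n'\le n$ and $m'\le m$. It would be interesting to know whether a fourth class of degrees appears there.
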